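\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\Prob}{\mathsf{Prob}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\LARGE Finite-precision random projections\\[4pt]
for algebraic membership problems}
\par\bigskip Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A Gaussian projection with $d+1$ rows almost surely separates a given point
from an algebraic set of dimension $d$ not containing it. We prove that
random signs can replace the Gaussian entries without any additional row.
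If the set has degree $D$, a sign matrix with $k\ge d+1$ rows fails with
probability at most $D(1/2+o(1))^k$, whatever the ambient dimension, the
coefficients of the equations, and the distance from the point to the set.
The range of $k$, the factor $D$ and the base $1/2$ are best possible. The
result extends to every entry distribution with finitely many rational
values. We also find the asymptotically optimal number of rows for sets of
large degree. In particular, the linear equations of any program with $n$
binary and $d$ continuous variables can be replaced by
$(1+o(1))\max\{d,\,2n/\log_2 n\}$ random signed sums, and this is optimal.
\end{abstract}

\section{Introduction}
A random projection shortens a system of equations by replacing it with a
few random linear combinations. Solutions are never lost in this way, but
false ones may appear. Vu, Poirion and Liberti \cite{VPL} studied this
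through the following problem.
\begin{quote}
{\sc Euclidean Set Membership Problem} (ESMP). The input is a point $p$ and
a subset $X$ of $\R^m$. Is $p$ an element of $X$?
\end{quote}
Given a random $k\times m$ matrix $T$, the projected problem asks whether
$Tp\in TX$. One wants the least $k$ for which a negative answer is likely to
stay negative.

For matrices with continuous entries, a dimension count often settles the
matter. Say that $X$ has \emph{type $(d,D)$} if it is contained in an
algebraic subset of $\C^m$ of dimension at most $d$ and degree at most $D$,
where the degree is the sum of the degrees of all irreducible components.
For example, a set of $D$ points has type $(0,D)$. Any linear image of a
subset of $\{0,1\}^n\times\R^d$ has type $(d,2^n)$. If $X$ has type $(d,D)$
and $p\notin X$, then a generic matrix with $d+1$ rows satisfies
$Tp\notin TX$, and so a Gaussian one does almost surely.

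A computer, however, draws the entries of $T$ from a finite set of rational
numbers, and statements about generic matrices say nothing about these. In
\cite{VPL} this difficulty is observed numerically for integer programs, and
sign matrices are proposed as a way of avoiding round-off. This paper
determines how much of the generic statement survives in finite precision.

Throughout, $\xi$ is a fixed non-constant random variable taking finitely
many rational values, and
\[
\beta=\max_a\Prob(\xi=a)<1 .
\]
The entries of $T$ are independent copies of $\xi$. Random signs have
$\beta=1/2$ and uniform $b$-bit integers have $\beta=2^{-b}$. A Gaussian
rounded to a fixed floating point format is another example. All equations
are understood exactly.

\subsection{Previous results}
The following two results, for $d=0$, are our starting point.

\begin{prop}[{\cite[Prop.~2.1]{VPL}}]
If $X$ is countable and $p\notin X$, then a Gaussian matrix with one row
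separates $p$ from $X$ almost surely.
\end{prop}

\begin{prop}[{\cite[Prop.~2.4]{VPL}}]\label{p:vpl}
Consider an infeasible integer system $Ax=b$, $x\in\Z^n_+$, in which one
equation has positive coefficients and $\|b\|_\infty\le B$. Keep that
equation and replace the others by $k$ random signed sums. For some
$k=O(B\log(n+B)+\log(1/\delta))$, the result is infeasible with probability
at least $1-\delta$.
\end{prop}

For uncountable sets, the guarantees in this line of work involve metric
data, such as a distance, a doubling constant or a chaining functional
\cite{VPL,VPL2,DX}. Exact aggregation with unrestricted multipliers is
studied in \cite{PVL}.

In computer algebra, genericity is usually obtained by applying the
Schwartz--Zippel lemma to a polynomial such as the Chow form (see \cite{Guo}
for this and for explicit constructions). For $k=d+1$ this bounds the
failure probability by $kD\beta$, so the precision has to grow with both
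dimension and degree. Exposing the rows one at a time gives a bound of order
$D\beta^{k-d}$, which does not tend to zero for $k=d+1$ either. Kozma and
Zeitouni \cite{KZ} treated a special family: $d+1$ sign polynomials in a
fixed number $d$ of variables, of degree tending to infinity, rarely have a
common root.

The case $D=1$, $k=d+1$ already contains the singularity problem for
discrete random matrices. For signs, Koml\'os \cite{Kom} proved that the
singularity probability tends to zero, and Kahn, Koml\'os and Szemer\'edi
\cite{KKS} proved that it is exponentially small. The right exponent was
found by Tikhomirov.

\begin{thm}[\cite{Tik}]\label{t:tik}
A random $k\times k$ sign matrix is singular with probability
$(1/2+o(1))^k$.
\end{thm}

Jain, Sah and Sawhney \cite{JSS} extended this to every fixed corank, and
Hu, Song and Wu \cite{HSW} recently obtained the sharp order $k^22^{-k}$.
A general linear space $X$ leads to the singularity of $T+M$ for an
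arbitrary fixed matrix $M$. Here Bourgain, Vu and Wood proved an exponential
bound with an unspecified base \cite[Thm.~1.4]{BVW} (see also \cite{Pol}),
and the bound $(\sqrt\beta+o(1))^k$ under an arithmetic restriction on $M$
\cite[Cor.~3.4]{BVW}. For general nonlinear sets we know of no earlier bound
that tends to zero at $k=d+1$ in fixed precision.

\subsection{New results}
Our main result (Thm.~\ref{t:member}) is that, for every $X$ of type $(d,D)$,
every $p\notin X$ and every $k\ge d+1$,
\begin{equation}\label{e:main}
\Prob(Tp\in TX)\le C\,D\,(\beta+\eps)^k ,
\end{equation}
where $C$ depends only on $\xi$ and on $\eps>0$. Thus the generic number of
rows suffices in finite precision, even for degrees exponentially large in
$d$. The bound is optimal up to the $\eps$ when $\xi$ is uniform. It extends
Thm.~\ref{t:tik} from the determinant to the Chow form of every projective
variety. We deduce it from a more general estimate for the probability that
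a discrete random section of a variety has excess dimension
(Thm.~\ref{t:main}).

When the degree is superpolynomial in the ambient dimension, far fewer than
$\log D$ rows can suffice. We determine the optimal number to first order
(Thm.~\ref{t:large}). This improves Prop.~\ref{p:vpl} by a factor of order
$\log B$, and gives the result on mixed-binary programs stated in the
abstract (Cor.~\ref{c:mip}).

The proof of \eqref{e:main} covers the points of $X$ that are likely to
cause a failure by subvarieties of small total cost. If a variety spans a
large space, we cut it by sparse random hyperplanes. This adapts the row
swapping idea of \cite{KKS}, with B\'ezout's inequality replacing linear
algebra (Sect.~\ref{s:covers}). If it spans a small space, we pull back a
cover from suitable coordinate projections, chosen by means of tangent cones
(Sect.~\ref{s:alg}). That cover is built in Sect.~\ref{s:conc}. There we
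follow the strategy of \cite{Tik}: assign a threshold scale to each vector,
and count bad vectors by regarding their coordinates as random. We carry it
out modulo powers of a prime, where no rounding is needed. Reduction modulo
primes and their powers has been used for other questions on random
matrices, for instance in \cite{NW,RRG}. We do not assume
Thm.~\ref{t:tik}. The only outside results we use are the classical ones
recalled in the next section.

\section{Sets covered by varieties}\label{s:covers}
This section fixes notation and shows how covers bound failure
probabilities. Constants may depend on $\xi$. After scaling, the set $\A$ of
values of $\xi$ consists of integers. Put $\beta_a=\Prob(\xi=a)$ and
$\varphi(\theta)=\E e^{2\pi i\xi\theta}$, and let $\Delta$ be the difference
of two distinct elements of $\A$. Since
$|\varphi(\theta)|^2=1-2\sum_{a,a'}\beta_a\beta_{a'}\sin^2(\pi(a-a')\theta)$,
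there is $c_0\in(0,1]$ with
\begin{equation}\label{e:phi}
|\varphi(\theta)|\le\exp\big(-c_0\sin^2(\pi\Delta\theta)\big).
\end{equation}

We write $t$ for a vector of independent copies of $\xi$, and
$t\cdot x=\sum_i t_ix_i$. For a vector $x$ with coordinates in any abelian
group, let
\[
\rho(x)=\max_z\Prob(t\cdot x=z).
\]
This quantity does not decrease when we pass to a subvector $x_J$, or apply
a homomorphism to the coordinates. A vector is \emph{$s$-sparse} if it has
at most $s$ nonzero coordinates. A \emph{variety} is an irreducible
algebraic subset of some $\C^m$. We use the following facts.

\begin{itemize}
\item[(F1)] If $x\in\C^m$ is not $s$-sparse, then $\rho(x)\le C_0/\sqrt s$.
This is the Kolmogorov--Rogozin inequality \cite{Rog}, applied after a real
linear map $\C\to\R$ that kills no nonzero coordinate of $x$.
\item[(F2)] A random vector with independent coordinates, all of whose atoms
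are at most $\alpha$, lies in a given affine subspace of codimension $j$
with probability at most $\alpha^j$. Indeed, on the subspace some $j$
coordinates are functions of the others (Odlyzko's observation, see
\cite{KKS}).
\item[(F3)] The degree of an algebraic set does not increase when we
intersect it with an affine subspace, or take the closure of a linear image
\cite{Hei}.
\item[(F4)] If $j$ polynomial equations are imposed on a variety $W$, every
component of the result has dimension at least $\dim W-j$.
\end{itemize}

Fix $M\in\C^{k\times m}$ and $c\in\C^k$. Let $H_i$ be the solution set of
the $i$-th equation of $(T+M)x=c$, and let $L=H_1\cap\dots\cap H_k$. The
$H_i$ are independent, and $\Prob(x\in H_i)\le\rho(x)$.

\begin{lem}\label{l:rows}
Let $W$ be a variety of dimension at most $n$, and let $\mathcal Z$ be a
family of subvarieties of $W$ of dimension at least $j$. Suppose that
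$\Prob(Z\subseteq H_i)\le r$ for all $Z\in\mathcal Z$ and all $i$, where
$r>0$. Then
\[
\Prob(Z\subseteq L\mbox{ for some }Z\in\mathcal Z)
\le\deg W\sum_{i=0}^{n-j}\binom ki r^{k-i}.
\]
\end{lem}
\begin{proof}
Call the sum $b(k,n)$. We use induction on $k$. We may assume
$\mathcal Z\ne\varnothing$, so that $n\ge j$, and then the case $k=0$ is
trivial. Let $k\ge1$. The event $W\subseteq H_k$ has probability at most
$r$. Outside this event, the components of $W\cap H_k$ have dimension at
most $n-1$ and total degree at most $\deg W$, and each $Z\subseteq H_k$ lies
in one of them. Conditioning on $H_k$ and applying the induction hypothesis
gives the bound
\[
\deg W\,\big(r\,b(k-1,n)+b(k-1,n-1)\big)=\deg W\;b(k,n).\qedhere
\]
\end{proof}

A \emph{cover} of a set $Z\subseteq\C^m$ is a finitely supported function
$w\ge0$ on varieties such that $\sum_{W\ni x}w(W)\ge1$ for each $x\in Z$.
For $0<r\le1$ define
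\[
\HH_r(Z)=\inf_w\sum_W w(W)\,\deg W\;r^{-\dim W},
\]
the infimum being over all covers of $Z$. Covers can be composed, so for
every cover $w$,
\begin{equation}\label{e:compose}
\HH_r(Z)\le\sum_W w(W)\,\HH_r(Z\cap W).
\end{equation}
Suppose that $\rho\le2r$ on $Z$. Lemma~\ref{l:rows} with $j=0$ shows that
$L$ meets $Z\cap W$ with probability at most $4^kr^{k-\dim W}\deg W$. Summing
against a cover, we get
\begin{equation}\label{e:hit}
\Prob(Z\cap L\neq\varnothing)\le(4r)^k\,\HH_r(Z)
\qquad\mbox{if $\rho\le 2r$ on $Z$.}
\end{equation}

We now give two ways of producing covers. The first is for sparse vectors.

\begin{lem}\label{l:sparse}
Let $W$ be a variety of dimension at most $n$, and let $s\le n$. There is a
finitely supported function $w\ge0$ on varieties of dimension at most $s$,
with $\sum_{W'} w(W')\deg W'\le\binom ns\deg W$, such that
$\sum_{W'\supseteq Z}w(W')\ge1$ for every subvariety $Z\subseteq W$
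consisting of $s$-sparse vectors.
\end{lem}
\begin{proof}
If $\dim W\le s$, give $W$ weight $1$. Otherwise we may take $n=\dim W>s$
and use induction. Choose $n$ coordinates that do not vanish identically on
$W$. Being irreducible, $Z$ lies in a single coordinate subspace of
dimension $s$. So at least $n-s$ of the chosen coordinates vanish on $Z$.
Add up the weights given by the induction hypothesis for all components of
the $n$ sections $W\cap\{x_i=0\}$, and divide by $n-s$. It remains to note
that $\frac n{n-s}\binom{n-1}s=\binom ns$.
\end{proof}

The second way rests on a comparison that goes back to Hal\'asz \cite{Hal}
and was developed in \cite{KKS,TV}. We include a proof of the form we need.
Given an integer $K\ge2$ and $0<\gamma\le1$, put
\begin{equation}\label{e:mu}
\mu=\frac{c_0\gamma}{16K^2}.
\end{equation}
Let $Y$ have independent coordinates, equal to $1$ and to $-1$ with
probability $\mu/2$ each, and to $0$ otherwise.

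\begin{lem}\label{l:halasz}
For every $x\in\C^m$ we have
$\Prob(Y\cdot x=0)\ge\min\{K\rho(x),\,(\rho(x)/2)^\gamma\}$.
\end{lem}
\begin{proof}
Assume $x\ne0$. The homomorphisms $\theta$ from the group generated by the
$x_i$ to $\R/\Z$ form a torus, which we equip with its Haar probability
measure. Let $\psi(\theta)=c_0\sum_i\sin^2(\pi\theta(x_i))$ and $h=2K$. The
map $\theta\mapsto\Delta\theta$ preserves the measure, so Fourier inversion
and \eqref{e:phi} give $\rho(x)\le\int e^{-\psi}$. Since $1-u\ge e^{-2u}$ on
$[0,1/2]$, we also have
\[
q:=\Prob(Y\cdot x=0)=\int\prod_i\big(1-2\mu\sin^2(\pi\theta(x_i))\big)
\ge\int e^{-\gamma\psi/h^2}.
\]
Put $u_0=h^{-2}\int\psi$. By Jensen's inequality $q\ge e^{-\gamma u_0}$, so
we may assume $e^{-u_0}<\rho(x)/2$.

Let $G(u)$ be the measure of $\{\psi\le u\}$. As $\sqrt\psi$ is subadditive,
the $h$-fold sumset of this set lies in $\{\psi\le h^2u\}$. Kneser's
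inequality \cite{Kne} states that $|S+S'|\ge\min\{1,|S|+|S'|\}$ for nonempty
compact subsets of a torus. Hence $G(h^2u)\ge\min\{1,hG(u)\}$. For $u<u_0$
we have $G(h^2u)<1$, and so $G(h^2u)\ge hG(u)$. Therefore
\[
q\ge\int e^{-\psi/h^2}=\int_0^\infty G(h^2u)e^{-u}du
\ge h\int_0^{u_0}G(u)e^{-u}du\ge h\big(\rho(x)-e^{-u_0}\big)\ge K\rho(x).
\qedhere
\]
\end{proof}

\begin{lem}\label{l:cut}
Let $0<r<1$ satisfy $Kr\le(r/2)^\gamma$. Let $W$ be a variety whose linear
span has dimension at least $\mu^{-1}\log(1/r)$. Then
$\{x\in W\mid\rho(x)\ge r\}$ has a cover $w$ by varieties of dimension
$\dim W-1$ with
\[
\sum_{W'}w(W')\deg W'\le\frac{2}{Kr}\deg W .
\]
\end{lem}
\begin{proof}
Write $y^\perp=\{x\mid y\cdot x=0\}$. By (F2) with $\alpha=1-\mu$, we have
$\Prob(W\subseteq Y^\perp)\le r$. If $\rho(x)\ge r$, then
Lemma~\ref{l:halasz} gives
$\Prob(x\in Y^\perp,\ W\not\subseteq Y^\perp)\ge Kr-r\ge Kr/2$. For each $y$
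with $W\not\subseteq y^\perp$, add the weight $2\Prob(Y=y)/(Kr)$ to every
component of $W\cap y^\perp$. The claim follows from (F3) and (F4).
\end{proof}

\section{Sets of concentrated vectors}\label{s:conc}
In this section we construct a cheap cover of $\{y\in\C^n\mid\rho(y)\ge r\}$
by linear subspaces, for $r$ almost as small as $\beta^n$. Fix a prime
$\ell$ larger than the diameter of $\A$. Differences of distinct elements of
$\A$ are then invertible modulo every power of $\ell$. We start with a
modular counterpart of the averaging theorem of \cite{Tik}.

\begin{lem}\label{l:mod}
For all $\eps,\eta\in(0,1)$ there is $s_1$ such that the following holds for
large $n$. Let $N$ be a power of $\ell$ with $1<N\le\beta^{-(1-\eps)n}$.
Then at most $\eta^nN^n$ vectors $y\in(\Z/N\Z)^n$ have at least $s_1$
invertible coordinates and satisfy $\rho(y)>4/N$.
\end{lem}
\begin{proof}
Choose an integer $q\ge2$ so large that $\vartheta=2\beta^{q-1}$ satisfies
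\begin{equation}\label{e:q}
\vartheta^{1-\eps/2}\le\beta^{(q-1)(1-\eps)},\qquad
\vartheta^{\eps/12}\le\beta .
\end{equation}
Choose $\alpha>0$ so small that $\alpha'=6|\A|\beta^{1-q}\alpha$ satisfies
$(\alpha')^{\eps/12}\le\eta/4$. Let $Q\ge1/\alpha$ be a power of $\ell$, and
choose $s_1$ with $Q\exp(-4c_0s_1/Q^2)\le1$.

Fix invertible $y_1,\dots,y_{s_1}$, and let the other coordinates be
independent and uniform. We shall show that $\rho(y)>4/N$ has probability at
most $(\eta/2)^n$. This suffices, since there are at most $n^{s_1}$ choices
for the positions of $s_1$ invertible coordinates.

Norms, Fourier coefficients and proportions refer to the uniform probability
measure on $\Z/N\Z$. Let $f_i$ be the density of $t_1y_1+\dots+t_iy_i$ with
respect to this measure, so that
\[
f_{i+1}(u)=\sum_{a\in\A}\beta_af_i(u-ay_{i+1}),\qquad
\rho(y)=\|f_n\|_\infty/N .
\]
Call a character \emph{high} if its order exceeds $Q$. We track
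\[
\Phi_i(\lambda)=\|(f_i-\lambda)_+\|_q^q,\qquad
E_i=\sum_{\chi\ {\rm high}}|\hat f_i(\chi)|^2 .
\]
These quantities are non-increasing in $i$, and so are $\|f_i\|_q$ and each
$|\hat f_i(\chi)|$. We make two observations about a single step, with $f_i$
given and $z=y_{i+1}$ uniform.

\smallskip
(a) \emph{If $f_i>\lambda$ on a proportion at most $\alpha$ of the group,
then $\Phi_{i+1}(\lambda)\le\vartheta\Phi_i(\lambda)$ except with
probability at most $\alpha'$.}
Let $F=(f_i-\lambda)_+$. Then
$(f_{i+1}(u)-\lambda)_+\le\sum_a\beta_aF(u-az)$. The $q$-th power of this
sum is at most
\[
\beta^{q-1}\sum_a\beta_aF(u-az)^q
+\sum_{a\ne a'}\beta_aF(u-az)^q\,\mathbf 1[F(u-a'z)>0].
\]
Indeed, the first term is a bound if at most one summand is nonzero, and
otherwise the second is a bound by Jensen's inequality. The average over $u$
of the first term is $\beta^{q-1}\Phi_i(\lambda)$. For independent uniform
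$u,z$, the elements $u-az$ and $u-a'z$ are independent and uniform. So the
average over $u$ of the second term has expectation at most
$|\A|\alpha\Phi_i(\lambda)$. Markov's inequality gives (a).

\smallskip
(b) \emph{With $\omega=(1+e^{-8c_0\alpha^2})/2<1$, we have
$E_{i+1}\le\omega E_i$ except with probability at most $\alpha'$.}
The step multiplies the modulus of the Fourier coefficient at frequency $b$
by $|\varphi(bz/N)|$. For a high character, $\Delta bz/N$ is uniform on a
subgroup of $\R/\Z$ of order greater than $Q$. It is thus within $\alpha$ of
$0$ with probability at most $2\alpha+1/Q\le3\alpha$. Otherwise
$|\varphi(bz/N)|^2\le e^{-8c_0\alpha^2}$ by \eqref{e:phi}. By Markov's
inequality, the characters of the first kind carry more than half of $E_i$
with probability at most $6\alpha$. This gives (b).

\smallskip
Let $h=\lceil\eps n/12\rceil$. Divide the random steps into three stages,
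ending at times $n-4h$, $n-2h$ and $n$. A step is \emph{bad} if it is an
exception to (a) with $\lambda=1/\alpha$ in the first stage, to (b) in the
second, or to (a) with $\lambda=3$ in the third. (An exception to (a) means
that its hypothesis holds and its conclusion fails.) Given the past, each
step is bad with probability at most $\alpha'$. So there are $h$ or more bad
steps with probability at most $2^n(\alpha')^h\le(\eta/2)^n$. Assume that
there are fewer. We show that $f_n\le4$.

In the first stage the hypothesis of (a) always holds, because $f_i$ has
mean $1$. Initially $\Phi_{s_1}(1/\alpha)\le N^{q-1}$, and at least
$n-5h-s_1\ge(1-\eps/2)n$ steps are not bad. By \eqref{e:q},
$\Phi_{n-4h}(1/\alpha)\le1$. Hence $\|f_i\|_2\le\|f_i\|_q\le1+1/\alpha$ for
all $i\ge n-4h$.

At least $h$ steps of the second stage are not bad. So, for large $n$ and
$i\ge n-2h$, we have $E_i\le(1+1/\alpha)^2\omega^h\le\alpha$. There are
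fewer than $Q$ nontrivial characters that are not high. For such a frequency
$b$ and $j\le s_1$, the element $\Delta by_j/N$ of $\R/\Z$ is a nonzero
multiple of $1/Q$. By \eqref{e:phi} and the choice of $s_1$, the
corresponding Fourier coefficients of $f_i$ have total modulus at most $1$.
Thus $f_i$ is at most $2$ plus the modulus of its high part. By Parseval's
identity, $f_i>3$ on a proportion at most $\alpha$ of the group.

The hypothesis of (a) therefore holds throughout the third stage, and
\[
\Phi_n(3)\le(1+1/\alpha)^q\vartheta^h\le(1+1/\alpha)^q\beta^n\le1/N
\]
for large $n$. This forces $(f_n-3)_+\le1$ at every point.
\end{proof}

Let $\nu$ be the law of $t$ on $\A^n$. For an affine subspace
$U\subseteq\C^n$, let $F(U)$ be the linear space of those $y$ for which
$u\cdot y$ is constant as $u$ ranges over $U$. Its codimension is $\dim U$.

\begin{lem}\label{l:hull}
For all $\eps,\eta\in(0,1)$ there is $s$ such that the following holds for
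large $n$ and $1\le k\le n$. Let $U$ be the affine hull of the rows of a
$k\times n$ matrix $T$. The probability that $\nu(U)\ge\beta^{(1-\eps)n}$
and $F(U)$ contains a vector that is not $s$-sparse is at most $\eta^n$.
\end{lem}
\begin{proof}
By (F2), $\nu(U)\le\beta^{n-k}$, so we may assume $k\ge\eps n$. Take $s_1$
from Lemma~\ref{l:mod} with parameters $\eps/2$ and $\eta_1=\eta/(8\ell^2)$.
Choose an integer $i_0$ with $\beta^{\eps i_0}\le\eta/2$, and put
$s=i_0s_1$.

Suppose that the event occurs. Since $F(U)$ is defined over the rationals,
it contains an integer vector $x$ that is not $s$-sparse. Group the nonzero
coordinates of $x$ into \emph{levels} according to their $\ell$-adic
valuation, listed in increasing order. There are two cases, and we show that
each has probability at most $n^{O(1)}(\eta/2)^n$.

\smallskip
\emph{Case 1: none of the first $i_0$ levels has $s_1$ or more coordinates.}
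Then at least $i_0$ levels exist. Let $S$ be the union of the first $i_0$,
so $|S|\le s$, and let $v$ be the valuation of the last of them. Modulo
$\ell^{v+1}$, the sum $t\cdot x$ depends only on $t_S$. Pick one index in
each of these levels and fix all other entries of $t$. Distinct values of
the $i_0$ picked entries give distinct residues, as one sees from the lowest
level at which they differ. So each residue has probability at most
$\beta^{i_0}$. Consequently all rows of $T$, restricted to $S$, lie in one
subset of $\A^S$ of probability at most $\beta^{i_0}$. A union bound over
$S$ and over such subsets gives probability at most
$(n+1)^s\,2^{|\A|^s}\beta^{i_0k}\le n^{O(1)}(\eta/2)^n$.

\smallskip
\emph{Case 2: one of the first $i_0$ levels has at least $s_1$ coordinates.}
Let $v$ be the valuation of the first such level, and let $S$ be the union
of the earlier ones. Again $|S|\le s$, so it is enough to treat a fixed $S$.
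Put $n'=n-|S|$. Condition on the columns of $T$ indexed by $S$, and let $T'$
consist of the other columns. Let $P$ be the lattice of integer points in
the span of the conditioned columns and the all-ones vector, and let $g$ be
its rank. Define
\[
\Lambda=\{y\in\Z^{n'}\mid T'y\in P\}.
\]
This is the set of all integer points of a rational subspace, and its rank
is at least $n'-k+g$. It contains $y^0=\ell^{-v}x_{S^c}$, which has at least
$s_1$ coordinates prime to $\ell$. Each $y\in\Lambda$ is a subvector of an
element of $F(U)$, so $\rho(y)\ge\nu(U)$.

For $y\in y^0+\ell\Lambda$, let $N$ be the least power of $\ell$ with
$\rho(y\bmod N)>4/N$. It exists because $\rho(y\bmod N)\ge\rho(y)$, and it
exceeds $1$. By minimality,
\[
\rho(y)\le\rho(y\bmod N)\le\rho(y\bmod N/\ell)\le4\ell/N .
\]
In particular $N\le4\ell\beta^{-(1-\eps)n}\le\beta^{-(1-\eps/2)n'}$, which
leaves $O(n)$ possible values of $N$. For each of them let $\mathcal B_N$ be
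the set of vectors in $(\Z/N\Z)^{n'}$ with at least $s_1$ invertible
coordinates and $4/N<\rho\le4\ell/N$. Let $R_N$ count the
$\bar y\in\mathcal B_N$ for which $T'\bar y$ lies in the reduction of $P$
modulo $N$. That reduction has $N^g$ elements, so Lemma~\ref{l:mod} gives
\begin{equation}\label{e:RN}
\E R_N\le\eta_1^{n'}N^{n'}\cdot N^g\,(4\ell/N)^k .
\end{equation}

We have shown that the residue classes counted by the numbers $R_N$ together
contain $y^0+\ell\Lambda$. Since $\Lambda\cap N\Z^{n'}=N\Lambda$, one class
modulo $N$ meets $y^0+\ell\Lambda$ in at most one coset of $N\Lambda$. The
relative density of such a coset is
$(\ell/N)^{{\rm rank}\,\Lambda}\le\ell^nN^{-(n'-k+g)}$. It follows that
\[
\sum_N\ell^nN^{-(n'-k+g)}R_N\ge1 .
\]
By \eqref{e:RN} and Markov's inequality, this has probability at most
$O(n)(4\ell^2)^n\eta_1^{n-s}=O(n)(\eta/2)^n$.
\end{proof}

\begin{prop}\label{p:cover}
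Let $\eps,\eta\in(0,1)$, let $n$ be large, and let
$\beta^{(1-\eps)n}\le r\le\eta/2$. Then $\{y\in\C^n\mid\rho(y)\ge r\}$ has a
cover $w$ by linear subspaces with
\[
\sum_Fw(F)\,r^{-\dim F}\le\eta^nr^{-n}.
\]
\end{prop}
\begin{proof}
Take $s$ from Lemma~\ref{l:hull} with parameters $\eps/2$ and $\beta\eta/4$.
Give weight $1$ to each coordinate subspace of dimension $s$. Next consider
the sequences $u^1,\dots,u^k$ of affinely independent points of $\A^n$, with
$k\le n$, whose affine hull $U$ has $\nu(U)\ge r/2$ and for which $F(U)$
contains a vector that is not $s$-sparse. For each such sequence add the
weight $(2/r)^k\prod_i\nu(u^i)$ to $F(U)$, which has codimension $k-1$.
Since $r/2\ge\beta^{(1-\eps/2)n}$ and $1/r\le\beta^{-n}$,
Lemma~\ref{l:hull} gives
\[
\sum_Fw(F)r^{n-\dim F}\le n^sr^{n-s}
+\sum_{k=1}^n(2/r)^kr^{k-1}(\beta\eta/4)^n
\le n^s(\eta/2)^{n-s}+n(\eta/2)^n\le\eta^n .
\]

It remains to check that $w$ is a cover. Let $\rho(y)\ge r$, where we may
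assume that $y$ is not $s$-sparse. Some hyperplane $H=\{u\mid u\cdot y=z\}$
has $\nu(H)\ge r$. Draw points as follows. While the affine hull $U$ of the
points drawn so far (initially empty) has $\nu(U)<r/2$, draw the next point
from $\nu$ conditioned on $H\setminus U$, a set of measure at least $r/2$.
The points are affinely independent and lie in $H$, so the process stops
after at most $n$ steps. Every outcome is one of the sequences above, has
$y\in F(U)$, and has probability at most its weight. These probabilities add
up to $1$.
\end{proof}

\section{Algebraic sets}\label{s:alg}
We now transfer Prop.~\ref{p:cover} from $\C^n$ to an arbitrary variety $W$
of dimension $n$. The obstacle is that a coordinate projection $W\to\C^n$
can have large fibres, so the preimage of a subspace can have too large a
dimension. At a singular point this can happen for all coordinate
projections at once. The next lemma removes the obstacle at the price of one
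extra dimension.

\begin{lem}\label{l:lift}
Let $W\subseteq\C^m$ be a variety of dimension $n\ge1$, and let $I$ be a set
of coordinates such that $u\mapsto u_I$ is injective on the linear span of
$W$. For each $x\in W$ there are $J\subseteq I$ with $|J|=n$ and a nonempty
Zariski open set $\Omega\subseteq\C^J$ with the following property. If a
linear subspace $E\subseteq\C^J$ contains $x_J$ and some $v\in\Omega$, then
$\{u\in W\mid u_J\in E\}$ has a component that contains $x$ and has
dimension at most $\dim E$.
\end{lem}
\begin{proof}
We deform $W$ to its tangent cone at $x$. Let $\widetilde W$ be the closure
of
\[
\{(u,\tau)\in\C^m\times\C\mid\tau\ne0,\ x+\tau u\in W\}.
\]
This is a variety of dimension $n+1$ containing $(0,0)$, and taking the
closure only adds points with $\tau=0$. By (F4), all components of the
nonempty set $W_0=\{u\mid(u,0)\in\widetilde W\}$ have dimension $n$. As
$W_0$ lies in the span of $W$, some $n$ coordinates in $I$ are algebraically
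independent on one of these components. Let $J$ consist of them. Then the
fibres of the projection $W_0\to\C^J$ are finite and nonempty over some
nonempty open set $\Omega$.

Let $v\in\Omega\cap E$ and pick $u^0\in W_0$ with $u^0_J=v$. Let $\Gamma$ be
a component of $\widetilde W\cap\{u_J=v\}$ through $(u^0,0)$. By (F4),
$\dim\Gamma\ge1$. The set $\Gamma\cap\{\tau=0\}$ is finite and nonempty, so
by (F4) again $\Gamma$ is a curve on which $\tau$ is not constant. Choose
$(u',\tau')\in\Gamma$ with $\tau'\ne0$, lying on no other component of
$\widetilde W\cap\{u_J=v\}$. It is an isolated point of
$\widetilde W\cap\{u_J=v,\ \tau=\tau'\}$. Equivalently, $x'=x+\tau'u'$ is
isolated in its fibre of the projection $W\to\C^J$.

The image of $\Gamma$ under $(u,\tau)\mapsto x+\tau u$ is irreducible,
contains $x$ and $x'$, and lies in $\{u\in W\mid u_J\in E\}$. Let $W'$ be a
component of the latter set containing this image. The fibre of $W'\to E$
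through $x'$ is defined in $W'$ by $\dim E$ equations and has an isolated
point. By (F4), $\dim W'\le\dim E$.
\end{proof}

\begin{prop}\label{p:key}
For all $\eps,\eta\in(0,1)$ there are $r_0>0$ and $n_0$ with the following
property. Let $W\subseteq\C^m$ be a variety of dimension $n\ge n_0$, let
$\beta^{(1-\eps)n}\le r\le r_0$, and let $Z\subseteq W$ be a finite set on
which $\rho\ge r$. Then
\[
\HH_r(Z)\le\eta^n\,r^{-n}\deg W .
\]
\end{prop}
\begin{proof}
Choose an integer $K$ with $(2/K)^{\eps/2}\le\eta$. Put $\gamma=1/2$, define
$\mu$ by \eqref{e:mu}, and set
\[
B=\mu^{-1}\log(1/\beta),\qquad\eta_1=(2^{-B}\beta\eta)^2,\qquad
r_0=\min\{\eta_1/2,\ 1/(2K^2)\}.
\]
Let $\kappa(j)$ be the supremum of $r^j\HH_r(Z\cap V)/\deg V$ over all
varieties $V$ of dimension $j$. Covering $Z\cap V$ by $V$ itself shows that
$\kappa(j)\le1$. We claim that
\begin{equation}\label{e:rec}
\kappa(j)\le\max\{\eta^n,\ (2/K)\kappa(j-1)\}
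\qquad\mbox{for }(1-\eps/2)n\le j\le n .
\end{equation}
There are at least $\eps n/2$ such $j$, so \eqref{e:rec} yields
$\kappa(n)\le\eta^n$, as required.

Let $V$ be a variety with dimension $j$ in this range. Suppose first that
its span has dimension at least $Bn$. Since $Bn\ge\mu^{-1}\log(1/r)$ and
$Kr\le(r/2)^{1/2}$, Lemma~\ref{l:cut} applies. Together with
\eqref{e:compose} it gives
$\HH_r(Z\cap V)\le(2/K)\kappa(j-1)r^{-j}\deg V$.

Otherwise, Lemma~\ref{l:lift} applies to $V$ with a set $I$ of size at most
$Bn$. It assigns a set $J(x)\subseteq I$ and an open set $\Omega(x)$ to each
$x\in Z\cap V$. As $Z$ is finite, for each $J$ that occurs we can choose a
single vector $v^J$ lying in $\Omega(x)$ for all $x$ with $J(x)=J$. Let $w$
be the cover in $\C^J\cong\C^j$ given by Prop.~\ref{p:cover} with parameters
$\eps/2$ and $\eta_1$. That proposition applies because
$(1-\eps/2)j\ge(1-\eps)n$. For each $J$ and each subspace $F$, add the
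weight $w(F)$ to every component of
\[
\{u\in V\mid u_J\in F+\C v^J\}
\]
that has dimension at most $\dim F+1$. If $x\in Z\cap V$ and $J=J(x)$, then
$\rho(x_J)\ge r$. So the subspaces $F$ containing $x_J$ have total weight at
least $1$, and by Lemma~\ref{l:lift} each of them passes its weight to a
variety containing $x$. We have thus defined a cover of $Z\cap V$. There are
at most $2^{Bn}$ sets $J$, so by (F3),
\[
\HH_r(Z\cap V)\le2^{Bn}\deg V\sum_Fw(F)r^{-\dim F-1}
\le2^{Bn}\beta^{-n}\eta_1^{\,j}\,r^{-j}\deg V\le\eta^nr^{-j}\deg V,
\]
where we used $j\ge n/2$. This proves \eqref{e:rec}.
\end{proof}

A generic system of $k$ linear equations has finitely many solutions on an
algebraic set of dimension at most $k$. We can now bound the probability
that a discrete random system has more.

\begin{thm}\label{t:main}
For every integer $j\ge1$ and every $\eps>0$ there is $C=C(\xi,j,\eps)$ with
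the following property. Let $V\subseteq\C^m$ be an algebraic set of
dimension at most $k$ and degree $D$, and let $M\in\C^{k\times m}$ and
$c\in\C^k$ be arbitrary. Then
\[
\Prob\big(\dim\{x\in V\mid(T+M)x=c\}\ge j\big)\le C\,D\,(\beta+\eps)^{jk}.
\]
\end{thm}
\begin{proof}
It is enough to prove the bound $k^{O(1)}D\beta^{(1-\eps)jk}$ for each
$\eps\in(0,1)$ and large $k$. Degrees add over components, so we may assume
that $V$ is irreducible. We may also assume $\dim V=k$. Otherwise replace
$V$ by $V\times\C^{k-\dim V}$, append independent columns to $T$ and zero
columns to $M$. This keeps the degree and can only enlarge the event.

Take $r_0$ from Prop.~\ref{p:key} with $\eta=\beta^j/4$. Choose $s$ with
$C_0/\sqrt s\le r_0$, and put $r_1=\beta^{(1-\eps)k}$. If the event occurs,
$V\cap L$ contains a variety $Z$ of dimension at least $j$. By (F1), $Z$ is
of at least one of the following three kinds.

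\smallskip
\emph{(i) $Z$ contains a point with $\rho\le r_1$.} For such $Z$ we have
$\Prob(Z\subseteq H_i)\le r_1$. By Lemma~\ref{l:rows}, this kind occurs with
probability at most $D\sum_{i\ge j}\binom kir_1^i\le2D(kr_1)^j$.

\smallskip
\emph{(ii) $Z$ consists of $s$-sparse vectors.} The differences of points of
$Z$ span a space of dimension at least $j$, so
$\Prob(Z\subseteq H_i)\le\beta^j$ by (F2). Apply Lemma~\ref{l:rows} to each
variety provided by Lemma~\ref{l:sparse}. This kind occurs with probability
at most $\binom ksD\,(k+1)^s\beta^{j(k-s)}$.

\smallskip
\emph{(iii) $Z$ contains a point with $r_1<\rho\le r_0$.} The matrix $T$
takes finitely many values. For each value for which this happens, choose
one such point of $V\cap L$. Split the resulting finite set into $O(k)$
classes, on each of which $r\le\rho\le2r$ for some $r\in[r_1,r_0]$. By
\eqref{e:hit} and Prop.~\ref{p:key}, $L$ meets a given class with
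probability at most $(4r)^k\eta^kr^{-k}D=D\beta^{jk}$.

\smallskip
Adding the three bounds completes the proof.
\end{proof}

The base $\beta$ and the factor $D$ are optimal for every $\xi$ and every
$j\le k$. Let $V$ be a union of $D$ coordinate subspaces of dimension $j$
with disjoint supports. Take $c=0$, and let all entries of $M$ equal $-a$,
where $\beta_a=\beta$. The probability is then
$1-(1-\beta^{jk})^D\ge\frac12\min\{1,D\beta^{jk}\}$. Note also the special
case $V=\C^k$: for every complex $k\times k$ matrix $M$, the corank of $T+M$
is at least $j$ with probability at most $(\beta+o(1))^{jk}$.

Our main result on the ESMP follows.

\begin{thm}\label{t:member}
For every $\eps>0$ there is $C=C(\xi,\eps)$ such that, if $X$ has type
$(d,D)$, $p\notin X$ and $k\ge d+1$, then
\[
\Prob(Tp\notin TX)\ge1-C\,D\,(\beta+\eps)^k .
\]
In particular, for a suitable $C'=C'(\xi,\eps)$, non-membership is preserved
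with probability at least $1-\delta$ whenever
\[
k\ge\max\Big\{d+1,\ (1+\eps)\frac{\log(D/\delta)}{\log(1/\beta)}+C'\Big\}.
\]
\end{thm}
\begin{proof}
Let $X'\supseteq X$ be an algebraic set of dimension at most $d$ and degree
at most $D$. The cone in $\C^{m+1}$ over its projective closure has
dimension at most $d+1$ and degree at most $D$. Let $V$ be the closure of
the image of this cone under $(x,\lambda)\mapsto x-\lambda p$. By (F3), $V$
obeys the same two bounds. If $Tx=Tp$ for some $x\in X$, then
$V\cap\ker T$ contains the line $\C(x-p)$. Apply Thm.~\ref{t:main} with
$j=1$. The second statement follows from the first with a smaller $\eps$.
\end{proof}

Neither term in the maximum can be lowered. A sphere centred at $p$ in a
real affine space of dimension $d+1$ has type $(d,2)$, and no real matrix
with $k\le d$ rows separates it from $p$. If $\xi$ is uniform on $\A$,
$p=0$ and $X=\{e_{2i-1}-e_{2i}\mid 1\le i\le D\}$, then the failure
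probability is exactly $1-(1-\beta^k)^D$.

\section{Sets of large degree}
The last example needs ambient dimension $2D$. In integer programming the
degree is typically exponential in the dimension, and in this section we
show that fewer rows are then required. The reason is that non-sparse
vectors are much less likely to lie in $\ker T$. For finite sets, this is
familiar from combinatorial search (see for instance \cite{CK}).

\begin{prop}\label{p:dense}
For every $\eps\in(0,1/4)$ there is $s_0$ with the following property. Let
$s_0\le s\le\eps k$, and let $V$ be an algebraic set of degree $D$ and
dimension at most $(1-\eps)k$. Then $V\cap\ker T$ contains a vector that is
not $s$-sparse with probability at most $D\,s^{-(1/2-2\eps)k}$.
\end{prop}
\begin{proof}
We may assume that $V$ is irreducible, of dimension $n$. By
Lemma~\ref{l:rows} with $j=0$, the points with $\rho\le s^{-1/\eps}$
contribute at most $D2^ks^{-k}$. By (F1), the remaining non-sparse points
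fall into $O(\log s)$ classes $Z$, on each of which $r\le\rho\le2r$ for some
$r$ with $s^{-1/\eps}\le r\le C_0s^{-1/2}$.

Put $K=\lceil s^{1/2-\eps}\rceil$ and $\gamma=\eps^2/2$, and define $\mu$ by
\eqref{e:mu}. For large $s$,
\[
Kr\le2C_0s^{-\eps}\le\tfrac12s^{-\eps/2}\le(r/2)^\gamma,\qquad
\mu^{-1}\log(1/r)=O(s^{1-2\eps}\log s)\le s .
\]
So Lemma~\ref{l:cut} applies to every variety of dimension at least $s$.
Using it $i=\max\{n-s,0\}$ times, together with \eqref{e:compose}, we get
$\HH_r(Z)\le(2/K)^ir^{-n}D$. Since $r\le2/K\le1$ and $k-n+i\ge k-s$,
inequality \eqref{e:hit} gives
\[
\Prob(Z\cap\ker T\ne\varnothing)\le4^kD(2/K)^{k-s}
\le8^kD\,s^{-(1/2-3\eps/2)k}.
\]
Summing over the classes proves the claim when $s_0$ is large.
\end{proof}

\begin{thm}\label{t:large}
For every $\eps\in(0,1)$ there is $\sigma_0$ with the following property.
Let $d\ge0$, $D$ and $m_0\ge2$ be integers with
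$\sigma=\log D/\log m_0\ge\sigma_0$, and put
\[
k^*=\max\Big\{d,\ \frac{2\log D}{\log\sigma}\Big\}.
\]
\begin{itemize}
\item[(i)] Let $X$ have type $(d,D)$, let $p\notin X$, and suppose that
$X-p$ spans a space of dimension at most $m_0$. If $k\ge(1+\eps)k^*$, then
$\Prob(Tp\in TX)\le(\beta+\eps)^k$.
\item[(ii)] If $d<m_0$, $D\le2^{m_0}$ and $k\le(1-\eps)k^*$, then there are
$X\subseteq\R^{m_0}$ of type $(d,D)$ and $p\notin X$ with
$\Prob(Tp\in TX)\ge1/2$.
\end{itemize}
\end{thm}
\begin{proof}
All asymptotic notation refers to $\sigma\to\infty$, uniformly in the other
parameters.

(i) Let $s=\lfloor\sigma/\log^2\sigma\rfloor$. Then
$s\log m_0\le\log D/\log^2\sigma=o(k)$. In particular $s=o(k)$ and
$k\to\infty$. We have $d\le(1-\eps/10)k$ and
$D\le\sigma^{k/(2+2\eps)}\le\sigma^{(1/2-\eps/4)k}$. Apply
Prop.~\ref{p:dense}, with parameter $\eps/10$, to an algebraic set of
dimension at most $d$ and degree at most $D$ containing $X-p$. The
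probability that $\ker T$ contains a point of $X-p$ that is not $s$-sparse
is at most
\[
D\,s^{-(1/2-\eps/5)k}\le\sigma^{-(\eps/20-o(1))k}\le\beta^k .
\]
A vector in the span of $X-p$ is determined by a fixed set of at most $m_0$
coordinates. So the $s$-sparse vectors of the span lie in at most $m_0^s$
linear subspaces of dimension at most $s$. Apply Lemma~\ref{l:rows}, with
$r=\beta$, to the nonzero points of each subspace. These contribute at most
$m_0^s(ek/s)^s\beta^{k-s}=\beta^{(1-o(1))k}$ in total, which proves (i).

(ii) If $k^*=d$, use the sphere described after Thm.~\ref{t:member}.
Otherwise we use the counting argument of Erd\H{o}s and R\'enyi \cite{ER}.
Let $u$ be the least integer for which $\{0,1\}^{m_0}$ contains a set $X_0$
of $D$ vectors that are $u$-sparse. By minimality, $2^{u-1}<D$ and
$\binom{m_0}{u-1}<D$. If $m_0\ge u^2$, the second inequality gives
$u-1\le2\sigma$. If not, the first gives $u-1\le2\sigma\log_2u$. In both
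cases $u\le\sigma^{1+o(1)}$.

Let $p\in X_0$. By Markov's inequality, with probability at least $3/4$ the
vector $Tp$ lies within distance $2\sqrt{ku\,{\rm Var}\,\xi}$ of its mean.
This mean takes at most $u+1$ values as $p$ varies. The set $\Sigma$ of
integer points in the corresponding balls has size at most
$(u+1)(C_1u)^{k/2}\le D^{1-\eps+o(1)}\le D/4$, for a constant $C_1$. For
each value of $T$, at most $|\Sigma|$ points $p\in X_0$ satisfy both
$Tp\in\Sigma$ and $Tp\notin T(X_0\setminus\{p\})$. Averaging over $p$, we
find a point for which $Tp\notin T(X_0\setminus\{p\})$ has probability at
most $1/4+1/4$. Take $X=X_0\setminus\{p\}$.
\end{proof}

In the setting of Prop.~\ref{p:vpl}, we can take $d=0$, $D=(n+B)^B$ and
$m_0=n+B$, so that $\sigma=B$. Hence $(2+o(1))B\log(n+B)/\log B$ rows
suffice as $B\to\infty$. We end with the case of mixed-binary programs,
where no assumption on the data is needed.

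\begin{cor}\label{c:mip}
Let $\eps\in(0,1)$, let $n\ge2$, and let $n+d$ be large in terms of $\eps$.
Let $S\subseteq\{0,1\}^n\times\R^d$, $A\in\R^{m\times(n+d)}$ and
$b\in\R^m$ be arbitrary. If
\[
k\ge(1+\eps)\max\Big\{d,\ \frac{2n}{\log_2n}\Big\},
\]
then with probability at least $1-(\beta+\eps)^k$,
\[
\{x\in S\mid TAx=Tb\}=\{x\in S\mid Ax=b\}.
\]
If $k$ is at most $1-\eps$ times the same maximum, then for some $S,A,b$ the
two sets differ with probability at least $1/2$.
\end{cor}
\begin{proof}
Let $n'=\max\{n,d\}$. Apply Thm.~\ref{t:large}(i), with parameter $\eps/2$,
to $X=AS\setminus\{b\}$ and $p=b$, taking $D=2^{n'}$ and $m_0=2n'+1$. Here
$2\log D/\log\sigma=(2+o(1))n'/\log_2n'$, which is less than $d$ if $n'=d$.
This proves the first statement.

For the second, suppose first that the maximum is $d$. Take the $d$
equations that set the continuous variables to zero: fewer than $d$
combinations of them always have further solutions. Otherwise, take the $n$
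equations that set the binary variables equal to the point $p$ found in the
proof of Thm.~\ref{t:large}(ii), with parameter $\eps/2$, dimension $0$,
$m_0=n$ and $D=2^n$. In both cases let $S=\{0,1\}^n\times\R^d$.
\end{proof}

For $A$ equal to the identity and $d=0$, the quantity $2n/\log_2n$ is the
classical answer to the coin weighing problem \cite{ER,Lin}. Weighing
matrices were used in \cite{KPW} to shorten integer programs with bounded
nonnegative data. Cor.~\ref{c:mip} shows that the same number of rows serves
for any given real system, and that continuous variables cost nothing to
first order until there are that many of them.

\end{document}
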